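# NP-Hardness of Approximating the Geometric Rate of the Block Gibbs Sampler for Bayesian Linear Mixed Models with Many Random Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The block Gibbs sampler for a linear mixed model with proper normal and gamma priors is geometrically ergodic under conditions that are easy to check. This article shows that, in the worst case, its rate is intractable to approximate. Fix $\varepsilon\in(0,1)$ and the hyper-parameters, with one gamma prior common to the random factors, and let the number of factors grow. Even on a class of sparse zero-one designs with $N$ responses $\pm1$, all satisfying the known conditions, it is NP-hard to decide whether the rate is at most $\varepsilon$ or at least $1-2^{-cN}$. No rate in this class exceeds $1-2^{-CN}$.

*AMS subject classifications.* Primary 65C05; secondary 62F15, 68Q17

*Key words and phrases.* Convergence rate; Geometric ergodicity; Markov chain; NP-hardness; Stopping rule; Variance components

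## 1 Introduction

Posterior distributions for linear mixed models are routinely explored with a Gibbs sampler that alternates between the precisions and the effects. Román and Hobert (2015), hereafter R&H, proved that a few rank computations suffice to certify that this sampler converges geometrically fast. Their theorem gives no value for the rate, and the natural next step is to supply one. In this article, we determine how much an efficiently computable bound on the rate can achieve in the worst case.

In the first stage of the model, the $N\times1$ response vector satisfies
$$Y\,|\,\beta,u,\lambda\sim \mathrm N_N\Big(X\beta+\sum_{i=1}^r Z_iu_i,\ \lambda_e^{-1}I\Big),$$
where $X$ is $N\times p$, $Z_i$ is $N\times q_i$, and $\lambda=(\lambda_e,\lambda_1,\dots,\lambda_r)$. In the second stage, given $\lambda$, the vectors $\beta\sim \mathrm N_p(\mu_\beta,\Sigma_\beta)$ and $u_i\sim \mathrm N_{q_i}(0,\lambda_i^{-1}I)$ are independent. In the third, the precisions $\lambda_i\sim\text{Gamma}(a_i,b_i)$, $i\in\{e,1,\dots,r\}$, are independent. All priors are proper, and we take $(a_i,b_i)=(a_u,b_u)$ for every random factor.

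Write $Z=(Z_1\cdots Z_r)$, $q=\sum_{i=1}^r q_i$, $W=(X\ Z)$ and $\theta=(\beta^T\ u^T)^T$. Let $y$ be the observed response and $\mathrm{SSE}=\min_\theta\|y-W\theta\|^2$. One iteration of the block Gibbs sampler draws $\lambda$ from $\pi(\lambda|\theta,y)$ and then $\theta$ from $\pi(\theta|\lambda,y)$. Its *rate*, $\rho_*$, is the infimum of the numbers $\rho$ such that, from every starting point, the total variation distance to the posterior after $m$ iterations is $O(\rho^m)$.

R&H showed that $\rho_*<1$ whenever $X$ has full column rank and
$$a_e>\tfrac12\big(\mathrm{rank}(Z)-N+2\big),\qquad \min_{1\le i\le r}\Big\{a_i+\frac{q_i}2\Big\}>\tfrac12\big(q-\mathrm{rank}(Z)\big)+1. \tag{1}$$
We work with data sets that meet these conditions comfortably. For $\varepsilon\in(0,1)$ and $K\ge1$, let $\mathcal D(\varepsilon,K)$ consist of the data sets $(y,X,Z_1,\dots,Z_r)$, with $N$ and $r$ arbitrary, such that

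- $y$ and the single column of $X$ have entries $\pm1$, and $X^TZ=0$;
- $Z$ is a zero-one matrix with at most three ones in each row, belonging to different factors, and at most $K$ ones in each column;
- every eigenvalue of $Z^TZ$ is at least one, every $q_i\ge2$, $q\le\varepsilon N/3$, and $\mathrm{SSE}\ge N/2$.

These are sparse, unbalanced analysis of variance layouts, and they satisfy (1) for all hyper-parameters. Moreover, Proposition 2 of R&H gives a drift condition for $\|y-W\theta\|^2+\|u\|^2$ whose coefficient is
$$\frac{q+\mathrm{tr}\big((Z^TZ)^{-1}\big)}{2a_e+N-2}\le\varepsilon .$$
Our main result is as follows.

**Proposition 1.** *Fix the hyper-parameters and $\varepsilon\in(0,1)$. There are positive constants $K$, $c$ and $C$ such that*

1. *it is NP-hard to distinguish the data sets in $\mathcal D(\varepsilon,K)$ with $\rho_*\ge1-2^{-cN}$ from those with $\rho_*\le\varepsilon$, and*
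2. *every data set in $\mathcal D(\varepsilon,K)$ has $\rho_*\le1-2^{-CN}$.*

The first statement means that a polynomial-time map sends satisfiable Boolean formulas to slow data sets and unsatisfiable ones to fast data sets. The second shows that, apart from the constant in the exponent, the slow data sets are as slow as the class allows. Thus it is hard to tell nearly independent sampling from the worst possible behavior.

Convergence theory is used in practice to bound the burn-in and to justify rules for ending a simulation (Jones et al., 2006). Our construction limits both uses.

**Corollary 1.** *With the constants of Proposition 1, the following hold on $\mathcal D(\varepsilon,K)$.*

1. *If $\mathrm P\ne\mathrm{NP}$, every valid upper bound on $\rho_*$ that is computable in polynomial time is at least $1-2^{-cN}$ on infinitely many data sets with $\rho_*\le\varepsilon$.*
2. *If $\mathrm{NP}\ne\mathrm{coNP}$, no sound proof system whose proofs can be checked in polynomial time has polynomial-length proofs of $\rho_*<1-2^{-cN}$ for all but finitely many data sets with $\rho_*\le\varepsilon$.*
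3. *If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no randomized procedure for estimating $\pi(\lambda_i\le k\,|\,y)$, given the data, $i$ and an integer $k$, has both of these properties: (a) on every data set, the probability that it stops with an error of $1/4$ or more is at most $0.1$; (b) whenever $\rho_*\le\varepsilon$, it stops in polynomial time with probability at least $0.9$.*

The third statement covers stopping rules that inspect the data as well as the simulated chain. It does not conflict with the asymptotic validity of fixed-width rules, which concerns a single data set and a tolerance tending to zero.

The conditions of R&H ignore $y$. The next result, which needs no complexity assumption, shows how much information this discards.

**Corollary 2.** *With the constants of Proposition 1, there are designs with $r=5$ and arbitrarily large $N$, each admitting two responses such that both data sets lie in $\mathcal D(\varepsilon,K)$, one with $\rho_*\le\varepsilon$ and the other with $\rho_*\ge1-2^{-cN}$.*

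All of these are worst-case statements, and our constant $K$ is very large. The hardness results require $r$ to grow, and we claim no hardness for bounded $r$.

We now place these results in the literature. Johnson and Jones (2010) studied the sampler when $X^TZ=0$, $Z$ has full rank and $r=1$. Our class keeps the first two restrictions. Abrahamsen and Hobert (2017) removed R&H's condition on $X$, and de la Cruz and Humeniy (2026) weakened the second inequality in (1) and allowed heavy-tailed effects. Those theorems are qualitative. For a single random factor with rapidly growing group sizes, Qin and Hobert (2022) and Jin and Hobert (2022) showed that the rate tends to zero. Ascolani and Zanella (2024) obtained bounded mixing times for two-level hierarchical models with randomly generated data.

The closest negative result that we know of is due to Bhatnagar et al. (2011), who proved that estimating convergence times is hard when an arbitrary chain is supplied as a circuit. Here the algorithm and the prior are fixed, and only the data are at our disposal. Tosh and Dasgupta (2019) proved that posterior sampling is NP-hard for other models, including Gaussian mixtures. Qin and Hobert (2021) identified limitations of single-step drift and minorization arguments, whereas Corollary 1 is not tied to a proof technique. Our slow chains have a second posterior mode. Bimodality in the one-way model was studied by Liu and Hodges (2003).

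Section 2 expresses the rate in terms of the posterior of the log variances. Section 3 contains the construction, the hardness proof and the proofs of the corollaries. The matching bound is established in Section 4.

## 2 The Gibbs Sampler

From now on, conditioning on $y$ is suppressed. Put $u_e=y-W\theta$, $q_e=N$ and $Z_e=I$, so that the error can be treated like a random factor. Unless stated otherwise, sums over $i$ include $i=e$. With $\alpha_i=a_i+q_i/2$, the precisions are independent given $\theta$, and
$$\lambda_i\,|\,\theta\sim\text{Gamma}\big(\alpha_i,\ b_i+\|u_i\|^2/2\big).$$
Given $\lambda$, the vector $\theta$ is normal.

Let $x_i=-\log\lambda_i$. The rate is the squared maximal correlation of $x$ and $\theta$ under the posterior (Liu et al., 1994; see Appendix A). That is,
$$\rho_*=\sup_g\frac{\mathrm{Var}\,E(g(\theta)|x)}{\mathrm{Var}\,g(\theta)}=1-\inf_f\frac{E\,\mathrm{Var}(f(x)|\theta)}{\mathrm{Var}\,f(x)}, \tag{2}$$
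where it suffices to consider bounded $f$ and $g$.

Define $V=X\Sigma_\beta X^T+\sum_ie^{x_i}Z_iZ_i^T$ and $Q=(y-X\mu_\beta)^TV^{-1}(y-X\mu_\beta)$. The posterior density of $x$ is proportional to $e^{-U(x)}$, where
$$U(x)=\sum_i\big(a_ix_i+b_ie^{-x_i}\big)+\tfrac12\log\det V+\tfrac12Q .$$
Let $J_i(x)=E(\lambda_i\|u_i\|^2\,|\,x)$, and let $\Gamma(x)$ be the conditional covariance matrix of the variables $\lambda_i\|u_i\|^2/2$ given $x$. We write $\partial_i=\partial/\partial x_i$, and $\preceq$ denotes the usual order on symmetric matrices.

**Lemma 1.** *For every $x$,*

1. *$\partial_iU=\alpha_i-b_i\lambda_i-J_i/2$ and $\nabla^2U=\mathrm{diag}(b_i\lambda_i+J_i/2)-\Gamma$;*
2. *$\Gamma\preceq\mathrm{diag}(J_i)$ and $J_i\le q_i+Q$;*
3. *if $g$ is bounded and $h(x)=E(g(\theta)|x)$, then $\nabla h^TD^{-1}\nabla h\le\mathrm{Var}(g|x)$ for every positive definite $D\succeq\Gamma$.*

The first statement is the missing information identity (Louis, 1982), and the third is the Cramér–Rao inequality. All lemmas are proved in Appendix B.

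We also use two known inequalities for locally Lipschitz functions $h$. If $\nu$ has density proportional to $e^{-U}$ on a convex set where $\nabla^2U$ is positive definite, then
$$\mathrm{Var}_\nu h\le E_\nu\big[\nabla h^T(\nabla^2U)^{-1}\nabla h\big] \tag{3}$$
(Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000). Also, there is a universal constant $C_*$ such that every log-concave probability measure $\nu$ satisfies
$$\mathrm{Var}_\nu h\le C_*\,E_\nu\|x-E_\nu x\|^2\ E_\nu\|\nabla h\|^2 \tag{4}$$
(Kannan et al., 1995; Bobkov, 1999).

## 3 Hardness of Approximating the Rate

Let $\mathrm{ind}(G)$ be the size of a largest independent set in a graph $G$. There is a constant $\delta>0$ for which it is NP-hard to distinguish, among graphs with $n$ vertices and maximum degree at most six, between
$$\mathrm{ind}(G)\ge n/3\qquad\text{and}\qquad \mathrm{ind}(G)\le(1/3-9\delta)\,n. \tag{5}$$
Indeed, consider formulas with three literals in each clause and five occurrences of each variable. Feige (1998, Proposition 2.1.2) shows that it is NP-hard to distinguish the satisfiable ones from those in which every assignment violates a fixed positive fraction of the clauses. Apply the standard reduction: create a vertex for each occurrence of a literal, and join occurrences that share a clause or contradict each other. The degrees are at most six, and $\mathrm{ind}(G)$ is the largest number of clauses that can be satisfied together. We may assume that $1/\delta$ is an integer and $\delta\le1/108$.

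Set $\kappa=1/3-\delta$ and $\gamma=\min\{\varepsilon/68,\delta/4\}$. Four more constants are chosen in the following order. Each may depend on its predecessors and on the hyper-parameters, but not on the graph.

- $A$ is a perfect square with $A\ge\max\{4\delta^{-4},6400/\gamma\}$.
- $\eta\le1/6$ is the reciprocal of a sufficiently large integer. We put $L=1/(\delta\eta)$.
- $k$ is a sufficiently large perfect square such that $4\cdot L!$ divides $\sqrt k$.
- $M_0$ is a sufficiently large multiple of $3\eta^{-1}\delta^{-3}$.

Let $G$ have vertices $1,\dots,n$, edge set $\mathcal E$ and maximum degree at most six, and let $M$ be a positive multiple of $M_0$. We build a data set $D(G,M)$ with $r=n+1$ factors, numbered $0,1,\dots,n$ for convenience.

A *group of type $(w,z)$* consists of $k/w$ observations whose responses are $\pm1$ and have average $z/\sqrt k$. It is split into two halves with identical responses, and $X$ equals $1$ on the first half and $-1$ on the second. For the types used below such groups exist, since $z\le\sqrt k$ and both $k/w$ and $z\sqrt k/w$ are multiples of four.

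Groups are arranged in *cells*, and different cells share neither observations nor levels. There are two kinds.

- A *simple cell of type $(w,z)$ for factor $i$* has one level of factor $i$, and one group of type $(w,z)$ observed at that level.
- A *joint cell of type $z$ for $S\subseteq\{1,\dots,n\}$* has one level of each factor in $S\cup\{0\}$, and one group of type $(\eta,z)$ observed at all of these levels. For each $i\in S$, it also has a group of type $(1,0)$ observed at the level of factor $i$ alone.

The data set consists of the following cells, where $n_0=n$ and $n_i=1$ for $1\le i\le n$.

| Name | Cell | Copies |
|---|---|---|
| vertex, $1\le i\le n$ | joint, type $0$, for $\{i\}$ | $M$ |
| edge, $S\in\mathcal E$ | joint, type $\delta^{-2}$, for $S$ | $\delta M$ |
| ramp, $1\le l\le L$ | simple, type $(l\eta,\delta^{-1})$, for factor $0$ | $\kappa\eta\delta^2nM$ |
| anchor, $0\le i\le n$ | simple, type $(1,\sqrt A)$, for factor $i$ | $An_iM$ |

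Let $D^\circ(G,M)$ be the variant in which the edge cells have type $0$. It has the same $X$ and $Z$.

**Proposition 2.** *The constants can be chosen so that $D(G,M)$ and $D^\circ(G,M)$ lie in $\mathcal D(\varepsilon,2k/\eta)$, $N=O(Mn)$, and the following hold.*

1. *If $\mathrm{ind}(G)\le(1/3-9\delta)n$, then $D(G,M)$ has $\pi(\lambda_0\le k)\ge3/4$. If also $M\ge n$, then $\rho_*\le\varepsilon$.*
2. *If $\mathrm{ind}(G)\ge n/3$, then $D(G,M)$ has $\pi(\lambda_0\le k)\le2^{-Mn}$ and $\rho_*\ge1-2^{-Mn}$. These two conclusions hold for $D^\circ(G,M)$ whatever the value of $\mathrm{ind}(G)$.*

We first record the structure of the data. Every cell has as many groups as levels, and the columns of $Z$ span the same space as the group indicators. Hence $N-\mathrm{SSE}=\sum_{\text{groups}}z^2/w$. Since $|\mathcal E|\le3n$, factor $i$ appears in at most $2n_iM$ cells other than its anchors. For a constant $C_0$ depending only on $\delta$, $A$ and $\eta$, we therefore have
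$$kMn\le N\le C_0kMn,\qquad q+1+(N-\mathrm{SSE})\le C_0Mn,\qquad An_iM\le q_i\le(A+2)n_iM. \tag{6}$$
If $|S|\le2$, real numbers $c_i$ satisfy $c_0^2+\sum_Sc_i^2\le4\{(c_0+\sum_Sc_i)^2+\sum_Sc_i^2\}$. Together with the fact that every group has at least $\delta k$ observations, this gives $Z^TZ\succeq\delta kI$. So both data sets belong to $\mathcal D(\varepsilon,2k/\eta)$ once $k$ is large.

Put $s=1/\lambda_e$ and $t_i=k/\lambda_i$ for $0\le i\le n$, and define
$$\phi_z(v)=\log v+\frac{z^2}v,\qquad \tilde t_i=\frac{t_is}{t_i+s},\qquad v_S=t_0+\eta s+\sum_{i\in S}\tilde t_i .$$
Multiply each group mean by $\sqrt k$. In a simple cell, the scaled mean has variance $t_i+ws$. In a joint cell, condition on the groups of type $(1,0)$. The remaining scaled mean then has expectation zero and variance $v_S$. The span of the group indicators, the span of $X$ and the orthogonal complement of both are invariant under $V$. It follows that, up to an additive constant,
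$$\log\det V+Q=MF+R,$$
where
$$R=(N-q-1)\log s+\frac{\mathrm{SSE}}s+\log(s+N\Sigma_\beta)+\frac{N\mu_\beta^2}{s+N\Sigma_\beta}$$
and, for $D(G,M)$,
$$\begin{aligned}F={}&\sum_{i=1}^n\log v_{\{i\}}+\delta\sum_{S\in\mathcal E}\phi_{\delta^{-2}}(v_S)+\kappa\eta\delta^2n\sum_{l=1}^L\phi_{\delta^{-1}}(t_0+l\eta s)\\&+\sum_{i=1}^n\big(1+\delta\deg(i)\big)\log(t_i+s)+A\sum_{i=0}^nn_i\,\phi_{\sqrt A}(t_i+s).\end{aligned} \tag{7}$$

Here is an outline of the argument. The term $R$ holds $s$ near one. The anchors create a mode near $t_0=\dots=t_n=A$, at which almost no information is missing. When $t_0$ is small, the ramp pushes $\log t_0$ upward with a force of about $\kappa n$, and each vertex with $t_i\ll t_0$ pushes it downward with a force of about one. If two such vertices are adjacent, their edge pushes it upward again. The downward force can therefore win only if $G$ has a large independent set. When it does win, it acts over an interval of length about $\log(1/\eta)$, and this produces a second mode that carries nearly all of the mass.

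Excluding a second mode does not by itself make the rate small, especially in growing dimension. The following general criterion does. Its proof combines a local inequality with an estimate outside a compact set, in the spirit of Bakry et al. (2008).

**Lemma 2.** *Let $0<\gamma\le1/2$. Order the indices, let $B_i=[\ell_i,\ell_i']$ be intervals longer than $8\gamma$, and put $\Omega_i=\{x:x_j\in B_j\text{ for all }j\text{ preceding }i\}$. Suppose that, for every $i$ and every $x\in\Omega_i$,*
$$\partial_iU\le-\frac{\sqrt{\alpha_i}}\gamma\ \text{ if }x_i\le\ell_i+4\gamma,\qquad \partial_iU\ge\frac{\sqrt{\alpha_i}}\gamma\ \text{ if }x_i\ge\ell_i'-4\gamma. \tag{8}$$
*Then $\pi(x\in\Omega_i,\ x_i\notin B_i)\le1/(2\alpha_i)$. If, in addition, $\sum_i\alpha_i^{-1}\le1$ and $\Gamma\preceq(\gamma/2)\,\mathrm{diag}(J_i)$ on $B=\prod_iB_i$, then $\rho_*\le68\gamma$.*

We use the order $e,0,1,\dots,n$ and the intervals
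$$B_e=[-2\delta,2\delta],\qquad B_i=\{x_i:A/4\le t_i\le4A\}\quad(0\le i\le n).$$
The next three lemmas hold when the constants are chosen as described above.

**Lemma 3.** *The first two statements hold for both data sets, and the third holds for $D(G,M)$.*

1. *If $|x_e|\ge\delta$, then $\mathrm{sign}(x_e)\,\partial_eU\ge\delta N/4$.*
2. *If $x_e\in B_e$ and $1\le t_0\le A/2$, then $\partial_0U\le a_u-AMn/20$.*
3. *If $\mathrm{ind}(G)\le(1/3-9\delta)n$, then (8) holds.*

**Lemma 4.** *For $D(G,M)$, we have $\Gamma\preceq(\gamma/2)\,\mathrm{diag}(J_i)$ on $B$.*

**Lemma 5.** *We have $\pi(t_0\ge1)\le2^{-Mn}$ for $D^\circ(G,M)$, and also for $D(G,M)$ if $\mathrm{ind}(G)\ge n/3$.*

*Proof of Proposition 2.* The event $\lambda_0\le k$ is the event $t_0\ge1$. By (6), each $\alpha_i\ge AM/2$.

In the first case, Lemmas 2 and 3 give
$$\pi(t_0<1)\le\frac1{2\alpha_e}+\frac1{2\alpha_0}\le\frac2A\le\frac14 .$$
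If $M\ge n$, then $\sum_i\alpha_i^{-1}\le2(n+2)/(AM)\le1$. Lemmas 2 and 4 now yield $\rho_*\le68\gamma\le\varepsilon$.

In the second case, the probability bound is Lemma 5. By Lemma 3.1 and a shift of length $\delta$, the conditional probability of $x_e\notin B_e$ given the other coordinates is at most $e^{-\delta^2N/4}$. This is at most $1/2$ for large $k$. Shifting $x_0$ by $\log2$ and using Lemma 3.2, we find that, for large $M_0$,
$$\pi(1\le t_0\le2)\le2\,\pi(1\le t_0\le2,\ x_e\in B_e)\le2e^{-Mn}\,\pi(t_0\ge2). \tag{9}$$

Let $f$ equal zero for $t_0\le1$, equal one for $t_0\ge2$, and be linear in $x_0$ in between. Then
$$\mathrm{Var}\,f\ge\pi(t_0\le1)\,\pi(t_0\ge2)\ge\tfrac12\pi(t_0\ge2).$$
Given $\theta$, the variable $x_0$ is minus the logarithm of a gamma variable with shape at least one. Its density is log-concave and its variance is less than two. Applying (4) conditionally on $\theta$ gives
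$$E\,\mathrm{Var}(f|\theta)\le5C_*\,\pi(1\le t_0\le2).$$
By (2) and (9), $1-\rho_*\le20C_*e^{-Mn}$, which is at most $2^{-Mn}$ for large $M_0$. □

*Proof of Proposition 1.1 and the corollaries.* Take $K=2k/\eta$ and $c=1/\lceil C_0k\rceil$, so that $Mn\ge cN$. Enlarge $M_0$ if necessary so that $1-2^{-cN}>\varepsilon$ for all of our data sets. The map $G\mapsto D(G,M_0n)$ is computable in polynomial time. By Proposition 2, it reduces (5) to the problem in Proposition 1.1.

Suppose that a bound violated Corollary 1.1. Comparing it with $1-2^{-cN}$, and storing the finitely many exceptions, would decide (5) in polynomial time. Similarly, a proof system violating Corollary 1.2 would give polynomial-length certificates of unsatisfiability.

For Corollary 1.3, run the procedure on $\pi(\lambda_0\le k)$ for the time allowed in (b). Declare that $\mathrm{ind}(G)$ is small exactly when it has stopped with an estimate above $1/2$. This is correct with probability at least $0.8$ in both cases of (5).

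For Corollary 2, let $G$ be the complete graph on four vertices. Then $\mathrm{ind}(G)=n/4\le(1/3-9\delta)n$, and we compare $D(G,M)$ with $D^\circ(G,M)$ as $M\to\infty$. □

**Remark 1.** *The posterior probability bounds in Proposition 2 hold with $M=M_0$, for which $N=O(n)$. Hence an algorithm that estimates $\pi(\lambda_0\le k)$ with error less than $1/4$ in time $2^{o(N)}$ would solve (5) in time $2^{o(n)}$. If the graph problem needs exponential time, then so does every method of computing posterior probabilities on $\mathcal D(\varepsilon,K)$.*

## 4 A Matching Bound

The second part of Proposition 1 is the case $H=(1+|\mu_\beta|)^2$ of the following result.

**Proposition 3.** *Suppose that $q\le N$, $\mathrm{SSE}\ge N/2$ and $\|y-X\mu_\beta\|^2\le HN$. Then $\rho_*\le1-2^{-CN}$, where $C$ depends only on $H$, $a_e$, $b_e$, $a_u$ and $b_u$.*

*Proof.* The value of $C$ may change from line to line. Let $\Omega=\{x:\lambda_e\le8\alpha_e/N\}$, a half-space containing $\{x_e\ge0\}$. Since $E(\lambda_e|\theta)\le4\alpha_e/N$, we have $\pi(\Omega|\theta)\ge1/2$ for every $\theta$. On $\Omega$,
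$$0\le Q\le\lambda_e\|y-X\mu_\beta\|^2\le CN.$$

By the Cauchy–Binet formula, $\det V$ is a polynomial in the $e^{x_i}$ with non-negative coefficients. Hence $U_0=U-Q/2$ is convex, and the probability measure $\nu$ with density proportional to $e^{-U_0}1_\Omega$ is log-concave. Since $0\le\partial_i\log\det V\le q_i$,
$$a_i-b_ie^{-x_i}\le\partial_iU_0\le\alpha_i-b_ie^{-x_i}.$$
So each marginal density of $\nu$ decays exponentially, at rate at least $\min\{1,a_i/2\}$, once $|x_i|\ge C\log(N+1)$. It follows that $E_\nu\|x\|^2\le CN^3$.

Let $g$ be bounded, $h=E(g|x)$ and $\bar h=E_\nu h$. On $\Omega$, Lemma 1 gives $\|\nabla h\|^2\le CN\,\mathrm{Var}(g|x)$, and the ratio of the densities of $\pi$ and $\nu$ varies by a factor of at most $e^{CN}$. Transferring (4) from $\nu$ to $\pi$, as in Holley and Stroock (1987), we obtain
$$\int_\Omega(h-\bar h)^2d\pi\le e^{CN}E\,\mathrm{Var}(g|x).$$
Consequently,
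$$\tfrac12\mathrm{Var}\,g\le E\big[(g-\bar h)^21_\Omega\big]\le\big(1+e^{CN}\big)E\,\mathrm{Var}(g|x).$$
The result follows from the first formula in (2), because $\mathrm{Var}\,g=\mathrm{Var}\,h+E\,\mathrm{Var}(g|x)$. □

# Appendices

## A Why Does the Maximal Correlation Give the Rate?

Let $P(\theta|\theta')=\int\pi(\theta|\lambda)\pi(\lambda|\theta')\,d\lambda$ be the transition density of the $\theta$-chain. The distance of the joint chain from stationarity at time $m$ lies between those of the $\theta$-chain at times $m$ and $m-1$, so the two chains have the same rate. The operator $P$ is self-adjoint and non-negative on $L^2(\pi)$. Its norm $\bar\rho$ on functions of mean zero equals both expressions in (2) (Liu et al., 1994). We recall the standard argument that $\bar\rho=\rho_*$.

The density $\pi(\theta|\lambda)$ is at most a constant times $(1+\sum_i\lambda_i)^{(p+q)/2}$, and the conditional gamma rates are at least $b_i>0$. Hence $P(\theta|\theta')$ is bounded. By reversibility, $P(\cdot|\theta')/\pi(\cdot)$ is bounded for each $\theta'$, so the distance at time $m$ is $O(\bar\rho^{\,m-1})$. Thus $\rho_*\le\bar\rho$.

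Conversely, suppose that the distance is at most $C(\theta')\rho^m$, with $C(\cdot)$ finite. Let $g$ be bounded and supported on a set where $C(\cdot)$ is bounded. The lag-$m$ autocorrelation of $g$ in the stationary chain is $O(\rho^m)$. By the spectral theorem and Jensen's inequality, it is at least the $m$th power of the lag-one autocorrelation. The latter is therefore at most $\rho$. Such functions are dense in $L^2(\pi)$, so $\bar\rho\le\rho$.

## B Preliminary Results

### B.1 Proof of Lemma 1

We begin with a fact about normal vectors. Let $Y=EY+T\xi+Y'$, where $\xi$ is standard normal, $Y'$ is an independent centered normal vector, and $V=\mathrm{Var}\,Y$ is non-singular. Given $Y=y$, the vector $\xi$ is normal with covariance $I-T^TV^{-1}T\preceq I$ and mean $T^TV^{-1}(y-EY)$. Since $TT^T\preceq V$, the squared norm of this mean is at most $Q=(y-EY)^TV^{-1}(y-EY)$. If $\xi$ is split into subvectors $\xi_i$, then, conditionally on $Y=y$,
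$$E\|\xi_i\|^2\le\dim\xi_i+Q,\qquad \mathrm{Var}\Big(\tfrac12\sum_ic_i\|\xi_i\|^2\Big)\le\sum_ic_i^2\,E\|\xi_i\|^2 . \tag{10}$$
The second bound is the Gaussian Poincaré inequality. Taking $\xi_i=\lambda_i^{1/2}u_i$ proves statement 2.

The joint posterior density of $(x,\theta)$ is proportional to the prior density of $\beta$ times
$$\prod_i\exp\big\{-\alpha_ix_i-e^{-x_i}\big(b_i+\|u_i\|^2/2\big)\big\}.$$
Differentiating its integral over $\theta$ gives statement 1. In the same way, $\partial_ih=\mathrm{Cov}(g,\lambda_i\|u_i\|^2/2\,|\,x)$. Hence $(c^T\nabla h)^2\le\mathrm{Var}(g|x)\,c^TDc$ for every vector $c$, and the choice $c=D^{-1}\nabla h$ gives statement 3. □

### B.2 Proof of Lemma 2

Put $\sigma_i=\sqrt{\alpha_i}/\gamma$. Let $\psi_i(x_i)$ equal one outside $B_i$, equal zero on $[\ell_i+4\gamma,\ell_i'-4\gamma]$, and be linear in between. For smooth bounded $h$, set $\varphi=\psi_ih$.

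Fix the coordinates other than $x_i$ so that $x\in\Omega_i$, and consider either of the half-lines in (8). The function $\varphi$ vanishes at its endpoint, so integration by parts gives
$$\int\varphi^2|\partial_iU|\,e^{-U}dx_i\le2\int|\varphi\,\partial_i\varphi|\,e^{-U}dx_i .$$
By the Cauchy–Schwarz inequality, the left side is at most $4\int(\partial_i\varphi)^2|\partial_iU|^{-1}e^{-U}dx_i$. Now use $|\partial_iU|\ge\sigma_i$ and $(\partial_i\varphi)^2\le2(\partial_ih)^2+2h^2/(4\gamma)^2$, and integrate over the other coordinates. If $\Omega_i'$ denotes the part of $\Omega_i$ where $x_i$ lies in one of the two half-lines, then
$$\int_{\Omega_i\cap\{x_i\notin B_i\}}h^2\,d\pi\le\int_{\Omega_i'}\frac{8(\partial_ih)^2}{\sigma_i|\partial_iU|}\,d\pi+\frac1{2\alpha_i}\int h^2\,d\pi. \tag{11}$$
Taking $h=1$ proves the first claim.

For the second, let $g$ be bounded and $h=E(g|x)$. Subtract a constant from $g$ so that $\int_Bh\,d\pi=0$. On $B$, Lemma 1.1 gives $\nabla^2U\succeq\mathrm{diag}(J_i)/4$, and hence $\Gamma\preceq2\gamma\nabla^2U$. By (3) and Lemma 1.3,
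$$\int_Bh^2\,d\pi\le2\gamma\,E\,\mathrm{Var}(g|x).$$

Lemma 1.1 also gives $J_i\le2\alpha_i+2|\partial_iU|$. Since $\alpha_i\ge1$, on $\Omega_i'$ we have
$$\frac{J_i}{\sigma_i|\partial_iU|}\le\frac{2\alpha_i}{\sigma_i^2}+\frac2{\sigma_i}\le4\gamma .$$
Moreover, $\sum_i(\partial_ih)^2/J_i\le\mathrm{Var}(g|x)$ everywhere, by Lemma 1. The sets on the left of (11) partition the complement of $B$. Summing over $i$ and adding the integral over $B$ yields
$$\int h^2\,d\pi\le34\gamma\,E\,\mathrm{Var}(g|x)+\tfrac12\int h^2\,d\pi .$$
Thus $\mathrm{Var}\,h\le68\gamma\,\mathrm{Var}\,g$, and (2) completes the proof. □

### B.3 Proof of Lemma 3

The residual sum of squares $\|y-W\theta\|^2$ equals $\mathrm{SSE}+N\beta^2$ plus one term for each cell, involving only the effects in that cell. Given $\lambda$, the coefficient $\beta$ and the vectors of effects of the different cells are therefore independent.

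We may apply (10) to each cell, with $Y$ its vector of scaled group means. The corresponding value of $Q$ is $z^2/v$, where $v=t_i+ws$ for a simple cell and $v=v_S$ for a joint cell. These values sum to at most $(N-\mathrm{SSE})/s$. We may also apply (10) to the component of the response along $X$, for which $Q\le\mu_\beta^2/\Sigma_\beta$. Hence
$$\frac{\mathrm{SSE}}s\le J_e\le\frac Ns+q+1+\frac{\mu_\beta^2}{\Sigma_\beta}. \tag{12}$$
By Lemma 1.1,
$$\begin{aligned}2\partial_eU&\le2a_e+N-e^\delta\,\mathrm{SSE}&&\text{if }x_e\le-\delta,\\ 2\partial_eU&\ge(1-e^{-\delta})N-2b_e-q-1-\mu_\beta^2/\Sigma_\beta&&\text{if }x_e\ge\delta .\end{aligned}$$
In view of (6), statement 1 follows for large $k$. Since $N\ge k$, so does (8) for $i=e$.

For the rest of the proof, $x_e\in B_e$, so $s\le1+3\delta$. From $\phi_z'(v)=v^{-1}(1-z^2/v)$, we obtain
$$\phi_{\sqrt A}'(t+s)\le-\frac1{3(t+s)}\ \text{ if }t\le A/2,\qquad t\,\phi_{\sqrt A}'(t+s)\ge\frac14\ \text{ if }t\ge2A. \tag{13}$$

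*Factor $0$, with $t_0\ge1$.* The terms of (7) other than the anchor contribute at most $2n$ to $t_0\,\partial F/\partial t_0$. If $1\le t_0\le A/2$, then (13) gives
$$t_0\frac{\partial F}{\partial t_0}\le2n-\frac{An}9\le-\frac{An}{10}.$$
Because
$$\partial_iU=a_u-\frac{b_uk}{t_i}+\frac M2\,t_i\frac{\partial F}{\partial t_i}\qquad(0\le i\le n), \tag{14}$$
this proves statement 2. If $t_0\ge2A$, the other terms are increasing in $t_0$, so $t_0\,\partial F/\partial t_0\ge An/4$.

*Factor $0$, with $t_0\le1$.* This is the only step that uses the bound on $\mathrm{ind}(G)$. Put $\omega=t_0+\eta s\le2$ and $S_*=\{i:v_{\{i\}}\le\omega/\delta\}$. Let $m_*$ be the number of edges inside $S_*$. Deleting an endpoint of each such edge leaves an independent set, so $|S_*|-m_*\le\mathrm{ind}(G)$. We bound the contributions to $\omega\,\partial F/\partial t_0$ in turn.

The vertex terms contribute $\sum_{i=1}^n\omega/v_{\{i\}}\le|S_*|+\delta n$.

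The edge terms contribute $\sum_{S\in\mathcal E}(\delta\omega/v_S-\delta^{-3}\omega/v_S^2)$. An edge inside $S_*$ has $v_S\le2\omega/\delta$, so $\delta^{-3}\omega/v_S^2\ge1/(8\delta)\ge1$. The total is thus at most $3\delta n-m_*$.

The logarithms in the ramp contribute at most $\kappa\eta\delta^2nL\le\delta n$. The rest of the ramp contributes
$$-\kappa n\sum_{l=1}^L\frac{\eta\,\omega}{(\omega+(l-1)\eta s)^2}\le-\kappa n\int_0^{1/\delta}\frac{\omega\,dw}{(\omega+ws)^2}=-\frac{\kappa n}{s+\delta\omega}\le-\kappa n+2\delta n .$$

The anchor contributes a negative amount. Altogether,
$$\omega\frac{\partial F}{\partial t_0}\le\mathrm{ind}(G)-\kappa n+7\delta n\le-\delta n .$$

*Factors $i\ge1$, with $x_0\in B_0$.* Now $v_S\ge A/4\ge\delta^{-4}$ and $0\le\partial\tilde t_i/\partial t_i\le1$. So the terms involving the $v_S$ contribute between $0$ and $8/A$ to $\partial F/\partial t_i$. If $t_i\le A/2$, then (13) gives
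$$\frac{\partial F}{\partial t_i}\le\frac8A-\frac{A/3-2}{t_i+s}\le\frac{10}A-\frac13 .$$
If $t_i\ge2A$, it gives $t_i\,\partial F/\partial t_i\ge A/4$.

*Conclusion.* For $0\le i\le n$ and $x\in\Omega_i$, we have shown that $\partial F/\partial t_i\le-\delta n_i/2$ when $t_i\le A/2$, and that $t_i\,\partial F/\partial t_i\ge An_i/4$ when $t_i\ge2A$. In the first range, (14) gives
$$\partial_iU\le a_u-\frac{b_uk}{t_i}-\frac{\delta Mn_it_i}4\le a_u-\sqrt{\delta b_ukMn_i}.$$
In the second, it gives $\partial_iU\ge AMn_i/8-b_uk$. By (6), $\alpha_i\le(a_u+A)Mn_i$. Since $4\gamma\le\log2$, condition (8) holds provided that $\sqrt{\delta b_uk}\ge a_u+\sqrt{a_u+A}/\gamma$ and $M_0$ is then taken large enough. □

### B.4 Proof of Lemma 4

By the independence noted in Appendix B.3, $\Gamma$ is a sum of one covariance matrix for each cell and one for $\beta$. By (10), the matrix for $\beta$ has a single non-zero entry, in position $(e,e)$, of size at most $1+\mu_\beta^2/\Sigma_\beta$. The matrix for a cell involves at most four indices, so it is bounded above by four times its diagonal. On $B$, every cell has $z^2/v\le4$ and at most three groups. By (10), its diagonal entries are at most seven.

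We need a better bound for the $(i,i)$ entry of an anchor cell of factor $i$. Its standardized effect $\xi$ is conditionally normal, with
$$\mathrm{Var}\,\xi=\frac s{t_i+s}\le\frac8A,\qquad (E\xi)^2=\frac{At_i}{(t_i+s)^2}\in\Big[\frac1{16},\,4\Big].$$
Hence $\mathrm{Var}(\xi^2/2)=(\mathrm{Var}\,\xi)^2/2+(E\xi)^2\,\mathrm{Var}\,\xi\le36/A$. Also, $J_i\ge An_iM/16$.

It follows that $\Gamma\preceq\mathrm{diag}(d_i)$, where, for $0\le i\le n$,
$$d_i=4(36+14)\,n_iM\le\frac{3200}AJ_i\le\frac\gamma2J_i ,$$
and $d_e=28q+1+\mu_\beta^2/\Sigma_\beta$. By (12), $J_e\ge N/4$ on $B$. So (6) gives $d_e\le\gamma J_e/2$ for large $k$. □

### B.5 Proof of Lemma 5

The posterior of $\lambda$ is its prior weighted by $\exp\{-(MF+R)/2\}$. We compare this weight on two sets.

Suppose first that $t_0\ge1$. Counted with multiplicity, $MF$ contains $q$ logarithms, each with argument at least $\min\{1,s\}$, and its other terms are non-negative. So, with $d=N-1$ if $s<1$ and $d=N-q-1$ otherwise,
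$$MF+R-\log(N\Sigma_\beta)\ge d\log s+\frac{\mathrm{SSE}}s\ge d\log\frac{\mathrm{SSE}}d+d\ge\mathrm{SSE}-\frac{(\mathrm{SSE}-d)^2}{\mathrm{SSE}} .$$
By (6), the last fraction is at most $2C_0^2Mn/k$. For large $k$, therefore,
$$MF+R\ge\mathrm{SSE}+\log(N\Sigma_\beta)-Mn\qquad\text{when }t_0\ge1. \tag{15}$$

Next, let $S_*$ be an independent set with at least $n/3$ vertices. For $D^\circ(G,M)$, let it instead contain all the vertices. Consider the region
$$1\le s\le1+\frac1N,\qquad t_i\in[\eta,2\eta]\ \text{ for }i\in S_*\cup\{0\},\qquad t_i\in[1,2]\ \text{ otherwise}. \tag{16}$$
In this region, the terms of (7) satisfy the following bounds.

- For $i\in S_*$, we have $v_{\{i\}}\le6\eta\le1$. These vertices contribute at most $(n/3)\log(6\eta)$.
- In $D(G,M)$, each edge has an endpoint outside $S_*$, so $v_S\ge1/2$ and $z^2/v_S\le2\delta^{-4}$. In $D^\circ(G,M)$, the terms $z^2/v_S$ vanish.
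- The non-logarithmic part of the ramp is at most $\kappa n\sum_{l=1}^L1/l\le\kappa n\{1+\log(1/\delta)+\log(1/\eta)\}$.
- The remaining terms sum to at most $n$ times a constant depending only on $\delta$ and $A$.

Since $\kappa=1/3-\delta$, we obtain
$$F\le-\delta n\log(1/\eta)+C_1n,$$where $C_1$ depends only on $\delta$ and $A$. Choose $\eta$ so that the right side is at most $-7n$. This is the only further requirement on $\eta$, and it does not involve $k$ or $M_0$.

In the region (16), we also have $R\le\mathrm{SSE}+\log(N\Sigma_\beta)+C_2$, with $C_2$ depending only on $\mu_\beta$ and $\Sigma_\beta$. The prior probability of the region is at least $c_1^{n+2}/N$, where $c_1>0$ depends on neither $G$ nor $M$. Bounding the normalizing constant below by the integral over this region, and using (15), gives
$$\pi(t_0\ge1)\le e^{C_2/2}\,N\,c_1^{-(n+2)}\,e^{-3Mn}.$$
Since $N\le C_0kMn$, this is at most $2^{-Mn}$ for all $n\ge1$ and $M\ge M_0$, provided that $M_0$ is large. □
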